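# One Learning Trajectory Separates Reward from Risk Attitude Exactly When the Squared Learning Rates Are Not Summable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be inferred about a risk-sensitive Q-learning agent from one trajectory in one Markov decision process. The agent applies an unknown, nonparametric value function to its temporal differences, and its reward and discount factor are also unknown. For regular decreasing learning rates $\alpha_t$ there is a sharp threshold. If $\sum_t\alpha_t^2=\infty$, the trajectory almost surely determines the discount factor, the value function on the range of the limiting temporal differences, and the reward up to potential shaping. If $\sum_t\alpha_t^2<\infty$, every agent has counterparts with any prescribed loss aversion whose trajectory laws are equivalent to its own. In that regime we give an explicit invariant that classifies trajectory laws up to equivalence. We show that this invariant determines the value function when the reward is known. We also find the orders at which Kullback–Leibler information accumulates.

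## I. Introduction

A person who avoids a gamble may place little worth on its best outcome, or may react strongly to disappointment. The first is a property of the *reward*, and the second is a property of the *risk attitude*. The two explanations call for different incentives, so a model fitted to behavior should tell them apart.

Ratliff and Mazumdar [1], building on [2], [3], model a person as a Q-learner who passes each temporal difference through a behavioral value function. They take the reward as given and fit the value function to the agent's limiting policy by gradient descent. Their aim is to read loss aversion and risk sensitivity off the fitted function. This leaves open whether behavior determines that function, and whether it can be separated from the reward.

The limiting policy cannot settle either question, because it consists of finitely many numbers. A learner, however, keeps fluctuating around its limit, and the fluctuations are driven by outcomes that an observer can see. They have a linear part of size $\alpha_t^{1/2}$ and a quadratic part of size $\alpha_t$. We show that the linear part reveals the *composition* of the value function with the temporal difference, and that the quadratic part splits this composition into its factors. The two parts carry information of order $\sum_t\alpha_t$ and $\sum_t\alpha_t^2$, respectively.

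These are the two series in the Robbins–Monro conditions. The condition $\sum_t\alpha_t^2<\infty$, under which convergence is studied in [1]–[3], is thus exactly what prevents reward and risk attitude from being separated. For $\alpha_t=(t+1)^{-\omega}$ with $0<\omega<1$ the agent always converges, but separation is possible if and only if $\omega\le 1/2$.

Section II describes the agent and expands its iterates. Section III states the identification results and the statistics that achieve them. Section IV gives examples, Section V compares with earlier work, and Section VI discusses limitations. The proofs are in the Appendix.

## II. Risk-Sensitive Reinforcement Learning

### A. Markov Decision Process

Let $X$ and $A$ be finite sets of states and actions, and put $Z=X\times A$. Choosing $z=(x,a)$ produces an *outcome* $\xi=(z,x',w)$ with law $P_z$. Here $x'$ is the next state and $w$ is a disturbance, such as a price or a travel time, in a standard Borel space. We write $\mathbb E_z$ for expectation under $P_z$. Statements about almost every outcome refer to $\nu=\sum_zP_z$.

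**Assumption 1.** There are at least two actions. The graph on $X$ that has an edge $x\to x'$ whenever some action makes this transition possible is strongly connected.

The initial state is fixed. The observer knows the laws $P_z$ and sees the outcomes $\xi_t=(z_t,x_{t+1},w_t)$. The observer does not see the subjective rewards $r(\xi_t)$.

Throughout, $\|\cdot\|$ is the sup norm or its operator norm, and $e_z$ is a coordinate vector of $\mathbb R^Z$.

### B. Value Functions and Q-Learning

For $q\in\mathbb R^Z$, define the Boltzmann policy and the temporal difference by
$$\pi_q(a|x)\propto e^{\beta q(x,a)},\qquad y(q,\xi)=r(\xi)+\gamma\max_a q(x',a)-q(z).$$
The agent draws $a_t$ from $\pi_{Q_t}(\cdot|x_t)$ and updates
$$Q_{t+1}=Q_t+\alpha_t\,v\big(y(Q_t,\xi_t)\big)\,e_{z_t}.\tag{1}$$

Two transformations leave behavior unchanged. The first rescales $(r,v,\beta,Q_0)$ to $(cr,\,cv(\cdot/c),\,\beta/c,\,cQ_0)$, and we use it to set $\beta=1$. The second is *potential shaping* [5], [6], which adds $\gamma\Phi(x')-\Phi(x)$ to $r$ and subtracts $\Phi(x)$ from $Q_0(x,a)$.

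An agent is then a tuple $\theta=(r,v,\gamma,Q_0)$ with $\gamma\in[0,1)$. We denote the law of its trajectory by $\mathbb P_\theta$.

**Assumption 2.** The learning rates $\alpha_t\in(0,1]$ are known, nonincreasing and tend to zero. Moreover, $\sigma_t:=1/\alpha_{t+1}-1/\alpha_t\to0$.

This implies $\sum_t\alpha_t=\infty$. An unknown constant factor in the learning rate is absorbed into $v$.

**Assumption 3.** Every agent satisfies the following conditions.

1. $v(y)=\int_0^yv'$, where $v'$ is right-continuous, has locally bounded variation, and satisfies $0<c_v\le v'\le C_v<\infty$.
2. $r$ is bounded and has a bounded density under each $P_z$.

By condition 1, the map $q\mapsto q+C_v^{-1}\big(\mathbb E_zv(y(q,\cdot))\big)_z$ is a sup-norm contraction [3]. Let $Q^*$ be its fixed point. Put $V^*(x)=\max_aQ^*(x,a)$, $\pi^*=\pi_{Q^*}$ and $\delta(\xi)=y(Q^*,\xi)$.

3. Each $Q^*(x,\cdot)$ has a unique maximizer. We call the corresponding pair $z^*(x)$ *greedy*.
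4. The law of $\delta$ under $\nu$ is equivalent to Lebesgue measure on a compact interval $I$.

Condition 1 allows S-shapes and a kink at the reference point. It covers the piecewise linear function of [2]. It also covers the entropic and $\ell$-prospect functions of [1], centered at zero and continued linearly outside a bounded interval. If that interval is large enough and $\alpha_0$ is small enough, the iterates never use the continuation.

### C. Expansion of the Iterates

Define the *signal* and the *slope* of an outcome by
$$S(\xi)=v(\delta(\xi)),\qquad D(\xi)=v'(\delta(\xi)).$$
We have $\mathbb E_zS=0$ for every $z$, so $0$ is interior to $I$.

Let $d$ be the stationary law of $z_t$ under $\pi^*$, and put $\mu=\sum_zd(z)P_z$. Define
$$\eta(\xi)=S(\xi)e_z,\qquad \ell_\xi=\gamma e_{z^*(x')}^\top-e_z^\top,\qquad G(\xi)=D(\xi)\,e_z\ell_\xi,\qquad H=\mu(G).$$
Row $z$ of $H$ is a positive multiple of $\gamma p^\top-e_z^\top$ for some probability vector $p$. Hence there is $c>0$ such that
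$$\|\mathrm{Id}+\alpha H\|\le1-c\alpha\quad\text{for all small }\alpha>0.\tag{2}$$
The linearized fluctuation and the policy that it predicts are
$$L_0=0,\qquad L_{t+1}=(\mathrm{Id}+\alpha_tH)L_t+\alpha_t\eta(\xi_t),\qquad\hat\pi_t=\pi_{Q^*+L_t}.$$

To compare two agents, we will run (1) on outcomes generated by someone else. A *behavior policy* is a sequence of policies $\pi_t$ that generates the actions. We require $\pi_t$ to be measurable with respect to $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$ and bounded below by a positive constant.

We write $Y_t=\mathcal O(c_t)$ if, for each $p<\infty$, there is $C_p$ with $\|Y_t\|_{L^p}\le C_pc_t$ for all $t$.

**Proposition 1.** *Run (1) under any behavior policy.*

*(a) The iterates are bounded by a deterministic constant, and $Q_t-Q^*=\mathcal O(\alpha_t^{1/2})$.*

*(b) If $\pi_t-\pi^*=\mathcal O(\alpha_t^{1/2})$, then $Q_t-Q^*-L_t=\mathcal O(\alpha_t)$.*

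The proof is in Appendix B. In particular, the agent's own policy $\pi_t=\pi_{Q_t}$ satisfies
$$\pi_t-\pi^*=\mathcal O(\alpha_t^{1/2}),\tag{3}$$
$$\pi_t-\hat\pi_t=\mathcal O(\alpha_t).\tag{4}$$

## III. Inverse Risk-Sensitive Reinforcement Learning

### A. The Identification Problem

Assumptions 1–3 are in force from now on.

**Definition 1.** A feature of the agent is *recoverable* if there is a Borel map from trajectories to $\mathbb R^{\mathbb N}$, the same for all agents, that is almost surely constant under each $\mathbb P_\theta$ and whose constant value determines the feature.

Agents that differ in a recoverable feature have mutually singular laws. Agents with equivalent (mutually absolutely continuous) laws agree in every recoverable feature.

Demonstrations drawn from the limiting policy place no restriction on $v$ or $\gamma$. Indeed, for any $\tilde v$ and $\tilde\gamma$, the reward $\tilde v^{-1}(S)+Q^*(z)-\tilde\gamma V^*(x')$ gives the same $Q^*$. Even with $r$ and $\gamma$ fixed, every $\tilde v$ that satisfies the $|Z|$ equations $\mathbb E_z\tilde v(\delta)=0$ gives the same $Q^*$. Our main result shows how much more a learner reveals.

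**Theorem 1 (Threshold).**

*(a) If $\sum_t\alpha_t^2=\infty$, then $\gamma$, the interval $I$ and the restriction $v|_I$ are recoverable. So is $r$, almost everywhere and up to potential shaping.*

*(b) Suppose that $\sum_t\alpha_t^2<\infty$. For every agent $\theta$ and every function $u$ satisfying Assumption 3.1, there is an agent $\tilde\theta$ whose value function equals $u$ near $0$ and whose law is equivalent to $\mathbb P_\theta$. In particular, neither $v|_I$ nor the shaping class of $r$ is recoverable.*

In the second regime we can say exactly what remains visible. Let $\Pi$ be the orthogonal projection that subtracts from each $q(x,\cdot)$ its mean over actions. The policy $\pi_q$ and the vector $\Pi q$ determine each other.

**Definition 2.** The *signature* of an agent is $\big(\pi^*,\,S,\,(\Pi H^i)_{i\ge1}\big)$, with $S$ taken up to null sets.

**Theorem 2 (Dichotomy).** *The signature is always recoverable. If $\sum_t\alpha_t^2<\infty$, then two agents have equivalent laws when their signatures agree, and mutually singular laws otherwise.*

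The signature is enough for the problem studied in [1], where the reward $r_0$ is known. After rescaling, this means that $r=\beta r_0$ with $\beta>0$ unknown.

**Theorem 3 (Known reward).** *Among agents with $r=\beta r_0$, both $\beta$ and $v|_I$ are recoverable, whether or not $\sum_t\alpha_t^2$ converges. So is $\gamma$, provided that some state has two actions with different sets of possible successors.*

**Remark.** The signature can determine $\gamma$ even when the reward is unknown. If $\ker\Pi\cap\ker\Pi H=\{0\}$, then $\Pi H$ and $(\Pi H)H$ determine $H$. For any non-greedy $z$ we then have $\gamma=-\sum_{z'\ne z}H_{zz'}/H_{zz}$.

### B. Correlation-Based Approach

We recover the agent by correlating its choices with fading traces of past outcomes. For $n=0,1,2$, put
$$N_n(T)=\sum_{t<T}\alpha_t^n,\qquad \varepsilon_n(T)=\frac{1+N_n(T)^{1/2}+\sum_{t<T}\alpha_t^n(\sigma_t+\alpha_t^{1/4})}{N_n(T)}.$$
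The sequence $\varepsilon_n$ depends only on the learning rates. It tends to zero whenever $N_n(T)\to\infty$.

Let $g$ and $h$ be bounded functions of the outcome, with $\mathbb E_zg=0$ for all $z$. For integers $j,k\ge1$, start from $U_0=W_0=0$ and set
$$U_{t+1}=(1-j\alpha_t)U_t+\alpha_tg(\xi_t),\qquad W_{t+1}=(1-k\alpha_t)W_t+\alpha_tU_th_t,$$
where $h_t=h(\xi_t)-\sum_a\hat\pi_t(a|x_t)\mathbb E_{x_t,a}h$.

We need three more pieces of notation.

- For a policy $\pi$, its *choice vector* is $[\pi]_t=\sum_a\pi(a|x_t)e_{(x_t,a)}$.
- $J_x$ is the Jacobian at $Q^*$ of $q\mapsto\sum_a\pi_q(a|x)e_{(x,a)}$, and $J=\sum_{x,a}d(x,a)J_x$. The matrix $J$ is symmetric, is determined by $\pi^*$, and has the same kernel as $\Pi$. Its pseudoinverse therefore satisfies $J^+J=\Pi$.
- For a bounded function $\varphi$ of the outcome, irreducibility gives a solution $\psi$ of the Poisson equation on $X$. This means that
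$$\hat\varphi(\xi):=\varphi(\xi)-\mu(\varphi)+\psi(x')-\psi(x)\quad\text{satisfies}\quad\sum_a\pi^*(a|x)\mathbb E_{x,a}\hat\varphi=0\ \text{ for all }x.\tag{5}$$
For $\varphi=G$ we denote the solution by $\Psi$.

**Proposition 2.** *Put $c_j(g)=(j\,\mathrm{Id}-H)^{-1}\mu(g\eta)$. Suppose that the behavior policy satisfies (3).*

*(a) We have $\mathbb E\big\|T^{-1}\sum_{t<T}e_{z_t}-d\big\|\le C\varepsilon_0(T)$ and*
$$\mathbb E\Big\|\frac1{N_1(T)}\sum_{t<T}\big([\pi_{Q_t}]_t-[\pi^*]_t\big)U_t-Jc_j(g)\Big\|\le C\varepsilon_1(T).\tag{6}$$

*(b) If also (4) holds and $N_2(T)\to\infty$, then*
$$\mathbb E\Big\|\frac k{N_2(T)}\sum_{t<T}\big([\pi_{Q_t}]_t-[\hat\pi_t]_t\big)W_t-J\mu(h\hat G)c_j(g)\Big\|\le C\epsilon(k,T).\tag{7}$$
*Here $C$ does not depend on $k$ or $T$. The function $\epsilon$ depends only on the learning rates and satisfies $\limsup_T\epsilon(k,T)\le k^{-1/2}$.*

*Under $\mathbb P_\theta$, both (6) and (7) remain true when $[\pi_{Q_t}]_t$ is replaced by the observed choice $e_{z_t}$.*

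The proof is in Appendix C. Recovery proceeds in three stages, which are detailed in Appendix D. Frequencies give $\pi^*$. The correlations (6) then give the signature, from which the observer can compute $\hat\pi_t$. Finally, the correlations (7) give $\gamma$ and $D$. Since $D=\rho(S)$ with $\rho=v'\circ v^{-1}$, the value function follows from
$$v^{-1}(s)=\int_0^s\frac{ds'}{\rho(s')}.\tag{8}$$

### C. Complexity

The three stages correspond to three scales of information. Let $\mathsf K(T)$ be the Kullback–Leibler divergence between the laws of the first $T$ outcomes under $\mathbb P_\theta$ and $\mathbb P_{\tilde\theta}$.

**Theorem 4 (Information).** *The following hold as $T\to\infty$, with constants that depend on the two agents.*

*(a) If the limiting policies differ, then $\mathsf K(T)\asymp T$.*

*(b) If the limiting policies agree but the signatures differ, then $\mathsf K(T)\asymp\sum_{t<T}\alpha_t$.*

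*(c) If the signatures agree, then $\mathsf K(T)=O\big(\sum_{t<T}\alpha_t^2\big)$. If, in addition, this sum diverges and the agents differ in a feature listed in Theorem 1(a), then $\mathsf K(T)\asymp\sum_{t<T}\alpha_t^2$.*

For $\alpha_t=(t+1)^{-\omega}$, the order in (b) is $T^{1-\omega}$. The order in (c) is $T^{1-2\omega}$ if $\omega<1/2$, is $\log T$ if $\omega=1/2$, and is bounded if $\omega>1/2$.

## IV. Examples

The ambiguity in Theorem 1(b) already occurs within the standard parametric families. The following construction produces it.

**Proposition 3.** *Let $\theta$ be an agent. Let $\tilde\rho$ be right-continuous, of locally bounded variation, and bounded between positive constants. Define $\tilde v$ from $\tilde\rho$ by (8), and put $\tilde r=r+\tilde v^{-1}(S)-\delta$. Then $(\tilde r,\tilde v,\gamma,Q_0)$ is an agent. It has the same signature as $\theta$ if*
$$\mathbb E_z\big[(\tilde\rho-\rho)(S)\,\mathbf 1\{x'=\bar x\}\big]=0\quad\text{for all }z\in Z,\ \bar x\in X.\tag{9}$$

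### A. Entropic Value Functions

Take one state, two actions $a\in\{0,1\}$, $\gamma=0$, and $w$ uniform on $[-1,1]$. The risk-neutral agent with $r=a+w$ and $v(y)=y$ has $S=w$. For $0<|\lambda|<1$, taking $\tilde\rho(s)=1+\lambda s$ on the relevant range gives
$$\tilde v(y)=\frac{e^{\lambda y}-1}{\lambda},\qquad\tilde r=a+\frac{\log(1+\lambda w)}\lambda.$$
Condition (9) holds because $\mathbb E_zS=0$.

When $\sum_t\alpha_t^2<\infty$, these risk-averse, risk-neutral and risk-seeking agents therefore all have equivalent laws. When $\sum_t\alpha_t^2=\infty$, their laws are mutually singular. The same construction works for small $|\lambda|$ in every environment with deterministic transitions.

### B. Loss Aversion

In the same environment, fix $|\kappa|<1$. Take $\tilde\rho=1-\kappa$ on $[0,\infty)$ and $\tilde\rho=1+\kappa$ on $(-\infty,0)$. Then $\tilde v$ is the piecewise linear function of [2], and
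$$\tilde r=a+\frac{\max(w,0)}{1-\kappa}+\frac{\min(w,0)}{1+\kappa}.$$
Condition (9) holds by symmetry. Under square-summable learning rates, no test based on one trajectory can consistently decide even the sign of $\kappa$.

## V. Related Work

The update (1) is due to [2], [3]. The inverse problem is that of [1], where sample complexity is analyzed for the policy. Other work on inferring risk attitudes, such as [10], [11], also uses an agent whose behavior is fixed. The experiments in [3], [4] compare a nonlinear utility of reward with a nonlinear response to temporal differences, within parametric families. Theorems 1 and 2 describe when one subject's choices can separate the two without parametric restrictions.

For fixed behavior, non-identifiability is well understood. It affects the discount factor [7], the reward [8], and the split between reward and planning rule [9]. Cao, Cohen and Szpruch [8] restore identification of the reward for risk-neutral agents by varying the environment or the discount factor. Theorem 1(a) uses one environment, and treats the discount factor and the risk attitude as unknown.

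The idea that a learner can reveal more than an expert appears in [12]–[14], which infer rewards from policy improvement, gradient steps and bandit exploration. Abdel Sadek et al. [15] estimate normalized action values of a converging Boltzmann learner by averaging its choices, which corresponds to our first stage. Xie [17] studies an unknown utility of money in adaptive learning models.

The closest statistical work is that of Aubert, Lehéricy and Reynaud-Bouret [16]. They estimate the scalar learning rate of Exp3 from one trajectory, and prove both a bounded-divergence obstruction and rates of convergence. We know of no earlier joint identification of reward, discount factor and value function from a learning trajectory, and no earlier form of the threshold or of the classification in Theorem 2.

Several of our tools are classical. Measuring nonlinear response by cross-correlation goes back to Lee and Schetzen [18]. The Poisson equation is standard in stochastic approximation [19], as is the use of high $\ell^p$ norms for sup-norm contractions [20]. Theorem 2 is in the spirit of Kakutani's dichotomy [21].

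## VI. Discussion

The fluctuations of a risk-sensitive learner contain information that its limiting policy has lost. With a known reward they determine the value function. With an unknown reward they do so exactly when the squared learning rates are not summable.

The results have limits. The recovery maps are iterated limits, and we do not claim finite-sample guarantees for them. We do not treat constant rates, rates $c/t$, rates based on visit counts, ties, rewards with atoms, or the unregularized power value function. Theorem 1(b) allows the reward to depend on the next state, although the examples do not need this. A narrower reward class may restore identification under square-summable rates. By Theorem 2, it does so exactly when the signature determines the desired feature within that class.

## Appendix

Constants may depend on the environment, the learning rates, the agents, the behavior policy, and $g,h,j$. They never depend on $t$ or $T$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A martingale difference $M_t$ is $\mathcal F_{t+1}$-measurable with $\mathbb E_tM_t=0$. Unlabeled sums run over $t<T$.

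### A. Auxiliary Lemmas

**Lemma 1.** *(a) Let $N\ge1$, $c>0$ and $b\ge0$. If $u_t\ge0$ and $u_{t+N}\le(1-c\alpha_t)u_t+b\alpha_t^{1+m}$ for large $t$, then $\limsup_tu_t/\alpha_t^m\le b/c$.*

*(b) Let the matrix $K$ satisfy (2) in place of $H$. Let $Y_0$ be deterministic and*
$$Y_{t+1}=(\mathrm{Id}+\alpha_tK)Y_t+\alpha_t(M_t+b_t),$$
*where $M_t=\mathcal O(\alpha_t^{m-1/2})$ is a martingale difference and $b_t=\mathcal O(\alpha_t^m)$. Then $Y_t=\mathcal O(\alpha_t^m)$.*

*Proof.* (a) We have $\alpha_t/\alpha_{t+1}=1+\sigma_t\alpha_t$. Hence $\bar u_t=u_t/\alpha_t^m$ satisfies
$$\bar u_{t+N}\le\big(1-(c-o(1))\alpha_t\big)\bar u_t+(b+o(1))\alpha_t.$$
The claim follows because $\sum_t\alpha_t$ diverges along every residue class modulo $N$.

(b) Unroll the recursion from a time $t_0$ after which (2) applies, and put $\phi_{t,s}=\prod_{s<i<t}(1-c\alpha_i)$. For $p\ge2$, the Burkholder and Minkowski inequalities give
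$$\|Y_t\|_{L^p}\le C_p\Big[\phi_{t,t_0-1}+\Big(\sum_{t_0\le s<t}\phi_{t,s}^2\alpha_s^{1+2m}\Big)^{1/2}+\sum_{t_0\le s<t}\phi_{t,s}\alpha_s^{1+m}\Big].$$
Each term is $O(\alpha_t^m)$ by (a). ∎

Write $X_T\simeq_nX'_T$ if $\mathbb E\|X_T-X'_T\|\le C\varepsilon_n(T)N_n(T)$.

**Lemma 2 (Averaging).** *Assume (3). Let $\varphi$ be bounded, and let $\Lambda_t$ be adapted with $\Lambda_t=\mathcal O(\alpha_t^n)$ and $\Lambda_{t+1}-\Lambda_t=\mathcal O(\alpha_t^{n+1/2})$. Then*
$$\sum\varphi(\xi_t)\Lambda_t\simeq_n\mu(\varphi)\sum\Lambda_t.$$

*Proof.* By (5), the difference of the two sides is
$$\sum\hat\varphi(\xi_t)\Lambda_t+\sum\big(\psi(x_t)-\psi(x_{t+1})\big)\Lambda_t.$$
By (3) and (5), $\mathbb E_t\hat\varphi(\xi_t)=\mathcal O(\alpha_t^{1/2})$. The first sum is therefore a martingale of $L^2$ norm $O(N_n^{1/2})$ plus a term of $L^1$ norm $O(\sum\alpha_t^{n+1/2})$. Summation by parts bounds the second sum in $L^1$ by $O(1+\sum\alpha_t^{n+1/2})$. ∎

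We say that an adapted process $Y$ has *order $m$ with parts $(M,b)$* if
$$Y_{t+1}=Y_t+\alpha_t(M_t+b_t),$$
where $Y_t$ and $b_t$ are $\mathcal O(\alpha_t^{m/2})$, and $M_t=\mathcal O(\alpha_t^{(m-1)/2})$ is a martingale difference.

**Lemma 3 (Covariation).** *Let $1\le m\le n\le2$ be integers. Let $Y$ and a scalar process $Y'$ have order $m$, with parts $(M,b)$ and $(M',b')$. Then*
$$\sum\alpha_t^{n-m}\big(b_tY'_t+Y_tb'_t+\alpha_tM_tM'_t\big)\simeq_n0.$$

*Proof.* Multiply the identity
$$Y_{t+1}Y'_{t+1}-Y_tY'_t=\alpha_t\big[(M_t+b_t)Y'_t+Y_t(M'_t+b'_t)+\alpha_t(M_t+b_t)(M'_t+b'_t)\big]$$
by $\alpha_t^{n-m-1}$ and sum. By summation by parts, the left side has $L^1$ norm $O(1+\sum\sigma_t\alpha_t^n)$.

On the right, the terms containing $M_tY'_t$ and $Y_tM'_t$ form a martingale. Its $L^2$ norm is $O\big((\sum\alpha_t^{2n-1})^{1/2}\big)=O(N_n^{1/2})$. The terms containing $M_tb'_t$, $b_tM'_t$ and $b_tb'_t$ are $\mathcal O(\alpha_t^{n+1/2})$. What remains is the stated sum. ∎

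### B. Proof of Proposition 1

Put $E_t=Q_t-Q^*$.

*Part (a).* Once $\alpha_tC_v\le1$, the updated entry is a convex combination of the old entry and $r(\xi_t)+\gamma\max_aQ_t(x_{t+1},a)$. Hence
$$\|Q_{t+1}\|\le\max\{\|Q_t\|,\ \sup|r|/(1-\gamma)\}.$$
The finitely many earlier steps are bounded deterministically. This proves boundedness.

Let $f_z(q)=\mathbb E_zv(y(q,\cdot))$. Since $f_z(Q^*)=0$ and the secant slopes of $v$ lie in $[c_v,C_v]$, we can write
$$f_z(Q_t)=m_z\big(b_z-E_t(z)\big),\qquad m_z\in[c_v,C_v],\quad|b_z|\le\gamma\|E_t\|.$$

Take $N=|X|$, and let $n_z$ be the expected number of visits to $z$ at times $t,\dots,t+N-1$, given $\mathcal F_t$. Assumption 1 and the lower bound on the behavior policy give $n_z\ge n_0$ for a constant $n_0>0$. Within this block the iterate changes by $O(\alpha_t)$ and the learning rate by $O(\alpha_t^2)$. Therefore
$$\mathbb E_t[E_{t+N}-E_t]=\alpha_t\sum_zn_zf_z(Q_t)e_z+O(\alpha_t^2).$$

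Let $p$ be even. Then
$$f_z(Q_t)E_t(z)^{p-1}\le m_z|E_t(z)|^{p-1}\big(\gamma\|E_t\|-|E_t(z)|\big).$$
At a coordinate of largest modulus, the right side is at most $-c_v(1-\gamma)\|E_t\|^p$. At any coordinate it is at most $C_v\gamma^p\|E_t\|^p$, since it is positive only when $|E_t(z)|<\gamma\|E_t\|$. Thus
$$\sum_zn_zf_z(Q_t)E_t(z)^{p-1}\le-\big(n_0c_v(1-\gamma)-NC_v\gamma^p\big)\|E_t\|^p,$$
and the bracket is positive for all large $p$.

For $\mathcal L(e)=\sum_ze(z)^p$, Taylor's formula followed by Young's inequality gives
$$\begin{aligned}\mathbb E_t\mathcal L(E_{t+N})&\le\mathcal L(E_t)-c\alpha_t\|E_t\|^p+C\alpha_t^2(\|E_t\|+\alpha_t)^{p-2}\\&\le(1-c'\alpha_t)\mathcal L(E_t)+C'\alpha_t^{1+p/2}.\end{aligned}$$
Lemma 1(a) yields $\mathbb E\|E_t\|^p=O(\alpha_t^{p/2})$ for all large even $p$, which proves (a).

*Part (b).* Define
$$R(e,\xi)=v(y(Q^*+e,\xi))-S(\xi)-D(\xi)\ell_\xi e.$$
Since $v$ is Lipschitz, $|R|\le C\|e\|$. We claim that $\mathbb E_z|R(e,\cdot)|\le C\|e\|^2$. It suffices to consider small $e$.

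For small $e$, Assumption 3.3 gives $y(Q^*+e,\xi)=\delta(\xi)+\ell_\xi e$. With $s=2\|e\|$, it follows that $|R|$ is at most $s$ times the variation of $v'$ on $[\delta-s,\delta+s]$. The variable $\delta$ has a bounded density, because $\delta-r$ takes finitely many values. By Fubini's theorem the expected variation is $O(s)$, which proves the claim.

Consequently, $R_t=R(E_t,\xi_t)$ satisfies
$$R_t=\mathcal O(\alpha_t^{1/2}),\qquad\mathbb E_t|R_t|=\mathcal O(\alpha_t),\qquad\mathbb ER_t^2\le C\,\mathbb E\|E_t\|^3=O(\alpha_t^{3/2}).\tag{10}$$

The update (1) reads $E_{t+1}=E_t+\alpha_t[\eta(\xi_t)+G(\xi_t)E_t+R_te_{z_t}]$. Put
$$Y_t=E_t-L_t+\alpha_t\Psi(x_t)E_t.$$
Substituting (5) gives the exact identity
$$Y_{t+1}=Y_t+\alpha_t\big[H(E_t-L_t)+\hat G(\xi_t)E_t+R_te_{z_t}\big]+\Psi(x_{t+1})(\alpha_{t+1}E_{t+1}-\alpha_tE_t).$$
The last term is $O(\alpha_t^2)$, and $H(E_t-L_t)=HY_t+\mathcal O(\alpha_t^{3/2})$.

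Let $M_t$ be $\hat G(\xi_t)E_t+R_te_{z_t}$ minus its conditional mean. That mean is $\mathcal O(\alpha_t)$ by (3), (5) and (10), while $M_t=\mathcal O(\alpha_t^{1/2})$. Lemma 1(b) gives $Y_t=\mathcal O(\alpha_t)$, which proves (b). ∎

For later use, this argument also shows that $Y$ has order 2, with parts $(M,b)$ satisfying
$$\|M_t-\hat G(\xi_t)L_t\|_{L^2}=O(\alpha_t^{3/4}).\tag{11}$$

### C. Proof of Proposition 2

*Part (a).* The first estimate is Lemma 2 with $n=0$ and $\Lambda_t=1$.

Both $\eta(\xi_t)$ and $g(\xi_t)$ are bounded martingale differences under every behavior policy. By Lemma 1(b), $L$ and $U$ have order 1, with parts $(\eta(\xi_t),HL_t)$ and $(g(\xi_t),-jU_t)$. For $n=1,2$, Lemmas 3 and 2 give
$$(j\,\mathrm{Id}-H)\sum\alpha_t^{n-1}L_tU_t\simeq_n\sum\alpha_t^n\,g(\xi_t)\eta(\xi_t)\simeq_nN_n\,\mu(g\eta).$$
The matrix on the left is invertible by (2). Hence
$$\sum\alpha_t^{n-1}L_tU_t\simeq_nN_n\,c_j(g).\tag{12}$$

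By Proposition 1 and smoothness of the Boltzmann map,
$$[\pi_{Q_t}]_t-[\pi^*]_t=J_{x_t}L_t+\mathcal O(\alpha_t).$$
Now apply Lemma 2 with $\varphi(\xi)=J_x$ and $\Lambda_t=L_tU_t$, followed by (12). This proves (6).

*Part (b).* Put $M'_t=U_th_t-\mathbb E_t[U_th_t]$. By (4), $\mathbb E_t[U_th_t]=\mathcal O(\alpha_t^{3/2})$. Let $\phi_{t,s}=\prod_{s<i<t}|1-k\alpha_i|$, and define
$$\tau_t(k)=\Big(\sum_{s<t}\phi_{t,s}^2\alpha_s^3\Big)^{1/2}+\sum_{s<t}\phi_{t,s}\alpha_s^{5/2}.$$
The Burkholder and Minkowski inequalities give $\|W_t\|_{L^p}\le C_p\tau_t(k)$, with $C_p$ independent of $k$. Lemma 1(a) gives
$$\limsup_t\tau_t(k)/\alpha_t\le k^{-1/2}.\tag{13}$$

Thus $W$ has order 2, with parts $M'_t$ and $b'_t=-kW_t+\mathcal O(\alpha_t^{3/2})$. Its moment constants are at most $C_p\chi_k$, where
$$\chi_k=(1+k)\Big(1+\sup_t\tau_t(k)/\alpha_t\Big)$$
depends only on $k$ and the learning rates. The errors in Lemmas 2 and 3 are linear in these moment constants. Each relation $\simeq_2$ below therefore holds with a constant $C\chi_k$, where $C$ is independent of $k$.

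Lemma 3, applied to $Y$ and $W$, gives
$$k\sum Y_tW_t\simeq_2\sum b_tW_t+\sum\alpha_tM_tM'_t.\tag{14}$$
The first sum on the right has $L^1$ norm at most $C\sum\alpha_t\tau_t(k)$.

For the second sum, put $\bar h(\xi)=h(\xi)-\sum_a\pi^*(a|x)\mathbb E_{x,a}h$. Then $M'_t=U_t\bar h(\xi_t)+\mathcal O(\alpha_t)$, and $\mu(\bar h\hat G)=\mu(h\hat G)$ by (5). Using (11), then Lemma 2 with $\Lambda_t=\alpha_tL_tU_t$, and then (12), we get
$$\sum\alpha_tM_tM'_t\simeq_2\sum\bar h(\xi_t)\hat G(\xi_t)\,\alpha_tL_tU_t\simeq_2N_2\,\mu(h\hat G)c_j(g).\tag{15}$$

Finally, $[\pi_{Q_t}]_t-[\hat\pi_t]_t=J_{x_t}Y_t+\mathcal O(\alpha_t^{3/2})$. Lemma 2 with $\Lambda_t=Y_tW_t$ gives
$$\sum\big([\pi_{Q_t}]_t-[\hat\pi_t]_t\big)W_t\simeq_2J\sum Y_tW_t.\tag{16}$$
Combining (14)–(16) proves (7) with
$$\epsilon(k,T)=k\chi_k\varepsilon_2(T)+N_2(T)^{-1}\sum\alpha_t\tau_t(k).$$
The bound on $\limsup_T\epsilon(k,T)$ follows from (13).

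Under $\mathbb P_\theta$, the vector $e_{z_t}-[\pi_{Q_t}]_t$ is a bounded martingale difference. Its sums against $U_t$ and $W_t$ have $L^2$ norms $O(N_1^{1/2})$ and $O(\chi_kN_2^{1/2})$, respectively. Both fit within the stated errors. ∎

### D. Recovery of the Signature and Proof of Theorem 1(a)

Fix a refining sequence of finite partitions that generates the Borel sets of outcomes and whose cells each determine $z$. Let $h$ range over the indicators of the cells. Let $g$ range over the centered indicators $\mathbf 1_B(\xi)-P_z(B)$, where $z$ is the first component of $\xi$.

*Step 1: the limiting policy.* Choose deterministic times $T_i$ with $\varepsilon_0(T_i)+\varepsilon_1(T_i)\le i^{-2}$. Along these times the expected errors in Proposition 2(a) are summable. The observed statistics therefore converge almost surely under every $\mathbb P_\theta$. The first of them gives $d$, and hence $\pi^*$, $J$ and the greedy pairs.

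*Step 2: the signature.* Insert the recovered $\pi^*$ into the observed version of (6). Its limit, multiplied by $J^+$, is $\Pi c_j(g)$. If $g$ is supported on outcomes with pair $z$, then
$$\Pi c_j(g)=d(z)\,\mathbb E_z[gS]\ \Pi(j\,\mathrm{Id}-H)^{-1}e_z.$$
Multiply by $j$ and let $j\to\infty$. Since $\Pi e_z\ne0$, we obtain $\mathbb E_z[gS]$. Since $\mathbb E_zS=0$, these numbers give the average of $S$ over every cell of positive measure. Martingale convergence then gives $S$ almost everywhere.

For each $z$, some $\mathbb E_z[gS]$ is nonzero, because $S$ has a density under $P_z$. We therefore know $\Pi(j\,\mathrm{Id}-H)^{-1}$ for all $j$. For large $j$ this equals $\sum_{i\ge0}j^{-i-1}\Pi H^i$, so successive limits give every $\Pi H^i$. All these operations are Borel. This proves that the signature is recoverable.

*Step 3: the second-order statistics.* Assume that $N_2(T)\to\infty$. The formula
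$$\Pi L_t=\sum_{s<t}\alpha_s\,\Pi\prod_{s<i<t}(\mathrm{Id}+\alpha_iH)\,S(\xi_s)e_{z_s}\tag{17}$$
expresses $\Pi L_t$, and hence $\hat\pi_t$, in terms of the signature and the outcomes. The law of each $\xi_s$ is absolutely continuous with respect to $\nu$. Using the recovered signature therefore gives the true $\hat\pi_t$ almost surely.

Take $k_i=i^4$, and choose $T'_i$ with $\epsilon(k_i,T'_i)\le2i^{-2}$. These choices do not depend on the agent. Along them, the observed version of (7) converges almost surely, and gives $\Pi\mu(h\hat G)c_j(g)$.

As $j\to\infty$, we have $jc_j(g)\to\mu(g\eta)$. These limits are known from the signature, and they span $\mathbb R^Z$. We thus obtain $\Pi\mu(h\hat G)$ for every $h$, and so $\Pi\hat G$ almost everywhere.

*Step 4: removing the Poisson correction.* Suppose that two agents have the same signature and the same $\Pi\hat G$. By (5),
$$\Pi(G-\tilde G)(\xi)=\Delta(x)-\Delta(x')\quad\text{a.e.},\qquad\text{where }\Delta=\Pi(\Psi-\tilde\Psi).$$
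Fix a state $\bar x$ and consider the rows indexed by $\{\bar x\}\times A$. On the left, these rows vanish unless $x=\bar x$. The corresponding rows of $\Delta$ are therefore unchanged along every edge that starts outside $\bar x$. Every state has a path to $\bar x$ made of such edges, so these rows are constant. Since $\bar x$ was arbitrary, $\Delta$ is constant.

It follows that $\Pi G=\Pi\tilde G$. Since $\Pi e_z\neq0$, this gives $D(\xi)\ell_\xi=\tilde D(\xi)\tilde\ell_\xi$ almost everywhere. For non-greedy $z$, the entries of $D\ell_\xi$ at $z$ and $z^*(x')$ are $-D$ and $\gamma D$. Hence $\gamma=\tilde\gamma$. For arbitrary $z$ the entries sum to $-(1-\gamma)D$. Hence $D=\tilde D$ almost everywhere.

*Step 5: reconstruction.* Since $v$ is bi-Lipschitz, the law of $S$ is equivalent to Lebesgue measure on the interval $v(I)$, which contains $0$. The relation $D=\rho(S)$ therefore determines $\rho$ almost everywhere on $v(I)$. Formula (8) then gives $I$, $v|_I$ and $\delta=v^{-1}(S)$. Finally,
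$$r(\xi)+\gamma V^*(x')-V^*(x)=\delta(\xi)+\log\frac{\pi^*(a|x)}{\max_b\pi^*(b|x)}.$$
The right side is known, and the left side is a potential shaping of $r$. ∎

### E. Proof of Theorem 4

Work under $\mathbb P_\theta$, and let $\tilde Q_t$ be the second agent's iterates computed from the same outcomes. The outcome laws $P_z$ are common to both agents, so
$$\mathsf K(T)=\sum\mathbb E\,D_{\rm KL}\big(\pi_{Q_t}(\cdot|x_t)\,\big\|\,\pi_{\tilde Q_t}(\cdot|x_t)\big).$$
Put $\zeta_t=[\pi_{Q_t}]_t-[\pi_{\tilde Q_t}]_t$. Then
$$\tfrac12\sum\mathbb E\|\zeta_t\|^2\le\mathsf K(T)\le\tfrac12\sum\mathbb E\|\Pi(Q_t-\tilde Q_t)\|^2.\tag{18}$$
The lower bound is Pinsker's inequality. The upper bound holds because the second derivative of log-sum-exp in a direction $e$ is a variance, and so is at most $\|e\|^2$.

*Upper bounds.* In case (a), use boundedness of the iterates. In case (b), $\Pi Q^*=\Pi\tilde Q^*$, so Proposition 1(a) gives $\Pi(Q_t-\tilde Q_t)=\mathcal O(\alpha_t^{1/2})$. In case (c), (17) also gives $\Pi L_t=\Pi\tilde L_t$. Proposition 1(b), applied to both agents, then gives $\Pi(Q_t-\tilde Q_t)=\mathcal O(\alpha_t)$.

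*Lower bounds.* Let $n=0,1,2$ in cases (a), (b), (c), respectively. It suffices to find a scalar process $\Lambda_t=\mathcal O(\alpha_t^{n/2})$ such that
$$\mathbb E\Big\|\sum\zeta_t\Lambda_t\Big\|\ge cN_n(T)\quad\text{for large }T.$$
Indeed, the Cauchy–Schwarz inequality then gives $\sum\mathbb E\|\zeta_t\|^2\ge c'N_n(T)$, and (18) applies.

In case (a), take $\Lambda_t=1$. By Proposition 1(a) and Lemma 2, $T^{-1}\sum\zeta_t$ converges in $L^1$ to the vector with entries $(\pi^*-\tilde\pi^*)(a|x)\sum_bd(x,b)$. This vector is nonzero.

In case (b), condition (3) holds for both agents. By Step 2 of Appendix D, their limits in (6) differ for some $g$ and $j$. Take $\Lambda_t=U_t$ and subtract the two estimates.

In case (c), the agents share $\hat\pi_t$. Hence (4) holds for both, and they have the same process $W$. By Steps 3–5 of Appendix D, their limits in (7) differ for some $g,h,j$. Fix $k$ so large that the two errors together are eventually less than half of this difference, and take $\Lambda_t=W_t$. ∎

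### F. Proof of Theorem 2

Recoverability was proved in Appendix D. It implies singularity when the signatures differ.

Suppose that the signatures agree and $\sum_t\alpha_t^2<\infty$. The laws of the first $T$ outcomes are equivalent, because all action probabilities are positive. Their likelihood ratios $\Lambda_T$ form a martingale under $\mathbb P_{\tilde\theta}$. By Theorem 4(c),
$$\sup_T\mathbb E_{\tilde\theta}[\Lambda_T\log\Lambda_T]=\sup_T\mathsf K(T)<\infty.$$
The martingale is therefore uniformly integrable, and $\mathbb P_\theta\ll\mathbb P_{\tilde\theta}$. Exchanging the agents proves equivalence. ∎

### G. Proof of Theorem 3

Take two agents with the same signature and with rewards $\beta r_0$ and $\tilde\beta r_0$. On each event that fixes $(z,x')$, the identity $S=\tilde S$ reads
$$v(\beta r_0+c)=\tilde v(\tilde\beta r_0+\tilde c)$$
for constants $c$ and $\tilde c$. Two Lipschitz functions have equal derivatives at almost every point where they agree. Since $r_0$ has a density, it follows that $\beta D=\tilde\beta\tilde D$ almost everywhere.

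For non-greedy $z$, we have $\Pi He_z=-d(z)\mathbb E_z[D]\,\Pi e_z$. Hence $\mathbb E_zD=\mathbb E_z\tilde D$. This gives $\beta=\tilde\beta$, and then $D=\tilde D$. Step 5 of Appendix D now shows that $I$ and $v|_I$ agree.

For the discount factor, write $H=\gamma H_1-H_0$, where
$$H_1=\mu\big(De_ze_{z^*(x')}^\top\big),\qquad H_0=\mu\big(De_ze_z^\top\big).$$
Both matrices are common to the two agents. Suppose that $\bar x$ is a possible successor of $(x,a)$ but not of $(x,b)$. Column $z^*(\bar x)$ of $H_1$ is then positive at $(x,a)$ and zero at $(x,b)$, so $\Pi H_1\ne0$. The equation $\gamma\Pi H_1=\Pi H+\Pi H_0$ determines $\gamma$. ∎

### H. Proofs of Proposition 3 and Theorem 1(b)

*Proof of Proposition 3.* We have $\tilde v'=\tilde\rho\circ\tilde v$, so Assumption 3.1 holds. The new agent's temporal difference at $Q^*$ is $\tilde v^{-1}(S)$, and its image under $\tilde v$ has mean zero under every $P_z$. Hence
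$$\tilde Q^*=Q^*,\qquad\tilde S=S,\qquad\tilde D=\tilde\rho(S).$$
The variable $\tilde\delta$ is an increasing bi-Lipschitz function of $\delta$, and $\tilde r-\tilde\delta$ takes finitely many values. The rest of Assumption 3 follows.

Finally, $H$ depends on $D$ only through the numbers $\mathbb E_z[D\,\mathbf 1\{x'=\bar x\}]$. Condition (9) therefore gives $\tilde H=H$. ∎

*Proof of Theorem 1(b).* For $f\in L^1(\mathbb R)$, put
$$\mathcal Mf=\big(\mathbb E_z[f(S)\mathbf 1\{x'=\bar x\}]\big)_{z,\bar x}.$$
This linear map is continuous because $S$ has a bounded density, and its range is finite-dimensional. Compactly supported right-continuous step functions that vanish near $0$ are dense in $L^1(\mathbb R)$. We can therefore choose such functions $f_1,\dots,f_m$ whose images form a basis of the range.

Let $\rho_u=u'\circ u^{-1}$ and $f=(\rho_u-\rho)\mathbf 1_{[-s_0,s_0)}$. Then $\mathcal Mf=\sum_ic_i\mathcal Mf_i$ with $c_i=O(s_0)$. Set
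$$\tilde\rho=\rho+f-\sum_ic_if_i.$$
For small $s_0$, this function equals $\rho_u$ on $[-s_0,s_0)$ and is at least $c_v/2$ elsewhere. It satisfies (9) by construction. Proposition 3 gives an agent with the same signature as $\theta$ and with $\tilde v=u$ near $0$. By Theorem 2, the two laws are equivalent.

Now choose $u$ with $u'(0)\ne v'(0)$. The two value functions then differ on every neighborhood of $0$. Moreover, $\tilde r-r=\tilde v^{-1}(S)-v^{-1}(S)$ is strictly monotone in $S$ for small positive $S$. It is therefore not almost everywhere equal to a shaping term, which takes only finitely many values. Thus neither feature is recoverable. ∎
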